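# Time–parametric control: Exact rates of convergence for the optimal values and the minimal times of discretized problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimal controlling time of a vibrating system is usually computed from a trigonometric moment problem that is truncated after $N$ frequencies. We determine the leading term of the resulting error for data with one additional derivative. The $L^2$ constraint may contain a Volterra operator whose integral part gains one derivative.

For strings, the error in the optimal value is $(E+o(1))/\nu_N$ outside a discrete set of times, where $\nu_N$ is the last frequency kept. For beams it is $(E+o(1))/N^3$. The constants $E$ are explicit in terms of the end values of the optimal control. At a simple root of the optimal value function, outside the same discrete set, we obtain the corresponding expansions of the minimal times.

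A different law holds at the critical time $2\pi$ of a string with frequencies $n-\frac12+O(1/n)$. If the norm constraint is inactive there and the control does not end with the value zero, the error in the minimal time is $(\log N+s_0+o(1))/N$ with an explicit $s_0$.

**Keywords:** Time–minimal control, moment problems, optimal value function, discretization, rate of convergence, Gauss sums, sine kernel

## 1. Introduction

Suppose that a vibrating string or beam is to be brought to rest as fast as possible by a control that obeys an $L^2$ bound. Following Russell (1967), the successful controls are described by a trigonometric moment problem, with one pair of equations for each eigenfrequency $\nu_n$ (see Krabs, 1992). One minimizes the constraint function for each fixed controlling time $T$. The minimal time $T^*$ is the first time at which the optimal value $\omega(T)$ is nonpositive.

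In a computation only $\nu_1,\dots,\nu_N$ are kept. This gives a function $\omega_N\le\omega$ and a time $T_N^*\le T^*$. The convergence $T_N^*\to T^*$ appears in Krabs (1996) for a rotating beam. Gugat (1999) proved for general Riesz sequences that $\omega_N\to\omega$ uniformly. His proof rests on Dini's theorem and gives no rate. Gugat (2000) computes $T_N^*$ by Newton's method and gives further convergence results.

The discretized problem thus tends to promise too short a time. In this paper we ask by how much.

Error bounds for norm–minimal controls are known when smooth data give smooth adjoint states. This is the case for the interior control problem studied by Lebeau and Nodet (2010). It is also the case when the dual functional contains a smooth weight that vanishes at both ends of the time interval (Ervedoza and Zuazua, 2010). Such a weight changes the constraint, and hence $T^*$. Without it, the optimal controls of a uniform string have jumps, as the explicit solutions of Gugat, Leugering and Sklyar (2005) show. We know of no earlier result that gives the leading term of $\omega-\omega_N$ or of $T^*-T_N^*$.

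We assume that the data have one additional derivative, and show that the leading term is produced at the two ends of the time interval. To describe the results, let the constraint be $\|u\|\le\beta$, and let $u$ be the time–minimal control.

For a string with $\nu_n=n+O(1/n)$ or $\nu_n=n-\frac12+O(1/n)$, suppose that $2\pi k<T^*<2\pi(k+1)$ with $k\ge1$, and that $u(T^*)\neq0$. Then
$$T^*-T_N^*\sim\frac{\log(1+1/k)}{\pi N}\left(1+\frac{u(0)^2}{u(T^*)^2}\right).$$
No further smoothness of the data improves this rate. For a beam the error is $O(N^{-3})$, and at certain rational multiples of $\pi$ the leading coefficient contains a Gauss sum.

If $\beta$ is large, the minimal time of a string is determined by the speed of propagation. Let $\nu_n=n-\frac12+O(1/n)$, and suppose that the control for the time $2\pi$ satisfies $\|u\|<\beta$ and $u(2\pi)\ne0$. Then the discretized problem undercuts the true minimal time $2\pi$ by
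$$\frac1N\left(\log N+\log\frac{2(\beta^2-\|u\|^2)}{u(2\pi)^2}+o(1)\right).$$

We prove these results for constraints with a Volterra operator as in Gugat (1999), provided that its integral part maps $L^2$ into $H^1$. The first result is also extended to frequencies close to a periodic set. For the constraint $\|u\|\le\beta$ and an arbitrary Riesz sequence of exponentials, we show that $\omega-\omega_N=O(1/\nu_N)$ almost everywhere, and that exceptional times can occur.

## 2. Notation and assumptions

Let $0<\underline T<\overline T$. We write $\langle\cdot,\cdot\rangle_{(a,b)}$ and $\|\cdot\|_{(a,b)}$ for the scalar product and the norm of the complex space $L^2(a,b)$. Multiplication by the indicator function of $(0,T)$ is denoted by $\chi_T$. We put $\hat f(x)=\int f(t)e^{-ixt}dt$ and $[f](t)=f(t+)-f(t-)$. The letter $C$ denotes positive constants that depend neither on $T$ nor on $N$.

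Let $0<\nu_1<\nu_2<\dots$ tend to infinity. Put $J=\mathbb Z\setminus\{0\}$, $\nu_{-n}=-\nu_n$ and $z_n(t)=e^{i\nu_nt}$. The prescribed moments $c_n$ satisfy $c_{-n}=\overline{c_n}$.

We admit $l\ge0$ further real moment functions $g_1,\dots,g_l\in H^1(0,\overline T)$, with real moments $d_1,\dots,d_l$. They may describe a rigid body motion or finitely many exceptional frequencies. For $\xi=(\alpha,\eta)\in\mathcal H=\mathbb C^l\oplus\ell^2(J)$ let
$$Z\xi=\sum_{j=1}^l\alpha_jg_j+\sum_{n\in J}\eta_nz_n .$$
Let $\mathcal H_N$ be the subspace on which $\eta_n=0$ for $|n|>N$.

Let $\beta,\kappa>0$, let $b$ be a real function, and let $K$ be real and continuous on $[0,\overline T]$. Define
$$(S_Tu)(t)=\kappa u(t)-\int_0^tK(t-s)u(s)\,ds,\qquad u\in L^2(0,T),\tag{1}$$
and put $S=S_{\overline T}$. Then $S^{-1}-\kappa^{-1}$ is a compact Volterra operator.

The following two assumptions are in force throughout.

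**(A1)** $C^{-1}\|\xi\|\le\|Z\xi\|_{(0,\underline T)}\le\|Z\xi\|_{(0,\overline T)}\le C\|\xi\|$ for all $\xi\in\mathcal H$.

**(A2)** $\sum\nu_n^2|c_n|^2<\infty$, $b\in H^1(0,\overline T)$, and $S-\kappa$ is bounded from $L^2(0,\overline T)$ to $H^1(0,\overline T)$.

Assumption (A1) is the Riesz condition of Gugat (1999). By translation, its upper bound holds for the $z_n$ on every bounded interval.

We distinguish two classes of frequencies, which we call strings and beams. The unit of time is normalized in both.

**(S)** There are distinct $\theta_1,\dots,\theta_m\in[0,1)$ such that $\Lambda=\{\theta_1,\dots,\theta_m\}+\mathbb Z$ is symmetric about $0$, and
$$\nu_n=\mu_n+O(1/n),$$
where $0<\mu_1<\mu_2<\dots$ are consecutive elements of $\Lambda$. Moreover, $\underline T\ge2\pi m$.

**(B)** $\nu_n=(n+\theta)^2+\sigma+o(1)$ as $n\to+\infty$, with real $\theta$ and $\sigma$.

Strings with smooth positive coefficients have frequencies as in (S) with $m=1$. Homogeneous pieces with commensurable travel times lead to general $m$. Uniform Euler–Bernoulli beams satisfy (B).

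The last condition in (A2) holds if $K\in C^1$. Under (B) it also holds for $K=\sum k_n\sin\nu_nt$ with $k_n=O(n^{-2})$, because $s$ times the Laplace transform of $K$ is then bounded on the line $\operatorname{Re}s=1$.

Under (S) we put $\mu_{-n}=-\mu_n$ and
$$a_j=\big(e^{-2\pi ij\theta_r}\big)_{r=1}^m\in\mathbb C^m,\qquad M_k=\sum_{j=0}^{k-1}a_ja_j^*,\qquad\Delta_k=\frac{\det M_{k+1}}{\det M_k}\quad(k\ge m).\tag{2}$$
By Vandermonde's formula, $M_k$ is positive definite for $k\ge m$, and so $\Delta_k>1$. For $m=1$ we have $\Delta_k=1+1/k$.

Under (S), a time $T\in[\underline T,\overline T]$ is called *regular* if $2\pi k<T<2\pi(k+1)$ for an integer $k$. We then put $\Delta(T)=\Delta_k$. Under (B), every $T\in[\underline T,\overline T]$ is called regular, and $\Delta(T)=1$.

## 3. The problem and the discretized problem

For $T\in[\underline T,\overline T]$ consider the problem $P_\infty(T)$:
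$$\min\ \|S_Tu-b\|^2_{(0,T)}-\beta^2\quad\text{s.t.}\quad\langle u,g_j\rangle_{(0,T)}=d_j\ \ (j\le l),\qquad\langle u,z_n\rangle_{(0,T)}=c_n\ \ (n\in J).$$
In the problem $P_N(T)$, the equations with $|n|>N$ are omitted. The optimal values are $\omega(T)$ and $\omega_N(T)$. We speak of the *standard problem* if $S$ is the identity, $b=0$ and $l=0$.

Put $G(T)=(S^*)^{-1}\chi_TZ$ and $B(T)=G(T)^*G(T)$. By (A1) we have $C^{-1}\le B(T)\le C$. The operators $G(T)$, $G(T)^*$, $B(T)$ and $B(T)^{-1}$ are strongly continuous in $T$. For a positive operator $B$ let
$$\operatorname{err}_N(B,\xi)=\min_{\xi'\in\mathcal H_N}\langle B(\xi-\xi'),\xi-\xi'\rangle .$$
The first lemma is essentially contained in Gugat (1999).

LEMMA 3.1 *Problem $P_\infty(T)$ has a unique solution $u_T$, which is real. There is a continuous map $T\mapsto\xi(T)=(\alpha(T),\eta(T))\in\mathcal H$ such that*
$$S_T^*(S_Tu_T-b)=Z\xi(T)\quad\text{on }(0,T),\tag{3}$$
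$$\omega(T)-\omega_N(T)=\operatorname{err}_N(B(T),\xi(T))\asymp\sum_{|n|>N}|\eta_n(T)|^2 .\tag{4}$$
*The functions $\omega$ and $\omega_N$ are continuous. So is $T\mapsto u_T\in L^2(0,\overline T)$, where $u_T$ is extended by zero.*

**Proof.** On functions supported in $[0,T]$, the operator $(S^*)^{-1}$ acts as $(S_T^*)^{-1}$. In terms of $v=S_Tu-b$, the constraints read $G(T)^*v=(d,c)-G(T)^*b$. The solution of least norm is $v=G(T)\xi(T)$, where
$$\xi(T)=B(T)^{-1}\big((d,c)-G(T)^*b\big).$$
It is real by uniqueness. The solution for $P_N(T)$ is the orthogonal projection of $v$ onto $G(T)\mathcal H_N$, which gives (4). The continuity statements follow from these formulas. □

From now on let $y_T=\sum\eta_n(T)z_n$. This function is defined on the whole real line.

LEMMA 3.2 *On $(0,T)$ we have*
$$\kappa^2u_T=y_T+r_T,\qquad\|r_T\|_{H^1(0,T)}\le C.\tag{5}$$

**Proof.** The reflection $t\mapsto T-t$ transforms $S_T$ into $S_T^*$. Hence both $S_T-\kappa$ and $S_T^*-\kappa$ map $L^2(0,T)$ into $H^1(0,T)$, with uniformly bounded norms. Now expand (3), and use that $b$ and the $g_j$ belong to $H^1$. □

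Compact terms do not influence the leading term of a Galerkin error. This principle is classical (compare Schatz, 1974), and we need it uniformly in $T$.

Call a family of operators *negligible* if it consists of compact operators and is norm continuous in $T$. Such a family stays negligible when it is multiplied by a family that is strongly continuous together with its adjoint. In the next lemma, a fixed finite–dimensional summand may be added to $\mathcal H$ and to all $\mathcal H_N$.

LEMMA 3.3 *Let $B_0(T)$ and $B_1(T)$ be self–adjoint and strongly continuous, with $C^{-1}\le B_i(T)\le C$. If $B_1-B_0$ is negligible, then*
$$\operatorname{err}_N(B_1(T),\xi)=(1+o(1))\operatorname{err}_N(B_0(T),\xi)$$
*uniformly in $T$ and $\xi$.*

**Proof.** Let $Q_N$ be the orthogonal projection onto $\mathcal H_N^\perp$, and let $e=\xi-\xi'$ be optimal for $B_0$. Then $B_0e=Q_NB_0e$, so
$$\|(B_1-B_0)e\|\le C\,\|(B_1-B_0)B_0^{-1}Q_N\|\,\|e\|.$$
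The family $(B_1-B_0)B_0^{-1}$ is negligible, and $Q_N\to0$ strongly. Thus the operator norm on the right tends to zero uniformly in $T$. This proves one inequality. The other follows by exchanging $B_0$ and $B_1$. □

## 4. A bound for arbitrary frequencies

For the standard problem, $\omega$ is defined and nonincreasing on $[\underline T,\infty)$. We compare the dual solution with its translates in time, a device that is also used by Ervedoza and Zuazua (2010).

THEOREM 4.1 (GENERAL BOUND) *For the standard problem and all $T\in[\underline T,\overline T]$,*
$$\omega(T)-\omega_N(T)\le C\big(\omega(T)-\omega(T+2/\nu_N)+1/\nu_N\big).\tag{6}$$
*In particular, $\|\omega-\omega_N\|_{L^1(\underline T,\overline T)}\le C/\nu_N$, and $\omega(T)-\omega_N(T)=O(1/\nu_N)$ for almost every $T$.*

**Proof.** Let $A_{s,t}$ be the Gram matrix of the $z_n$ on $(s,t)$. Then $\eta=\eta(T)=A_{0,T}^{-1}c$ and $\omega(T)+\beta^2=\langle\eta,c\rangle$.

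If $A\le A'$ are positive and invertible and $e=A^{-1}c-A'^{-1}c$, then expanding the left side gives
$$\langle Ae,e\rangle\le\langle A^{-1}c,c\rangle-\langle A'^{-1}c,c\rangle .$$

Let $0<h\le2/\nu_N$ and $U_h=\operatorname{diag}(e^{i\nu_nh})$. We have $A_{h,T+h}=U_h^*A_{0,T}U_h$, and $\|U_hc-c\|\le Ch$ by (A2). Hence
$$A_{h,T+h}^{-1}c=U_h^*\eta+O(h),\qquad\langle A_{h,T+h}^{-1}c,c\rangle=\omega(T)+\beta^2+O(h).$$
Apply the preceding inequality with $A'=A_{0,T+h}$, once for $A=A_{0,T}$ and once for $A=A_{h,T+h}$. The triangle inequality yields
$$\|\eta-U_h^*\eta\|^2\le C\big(\omega(T)-\omega(T+h)+h\big).$$
For $|n|>N$, the mean of $|1-e^{-i\nu_nh}|^2$ over $0<h<2/\nu_N$ is at least $1$. Averaging in $h$ and using (4), we obtain (6).

The remaining assertions follow by integration in $T$, and from the differentiability of $\omega$ almost everywhere. □

REMARK 4.1 Exceptional times do occur, and (A1), (A2) guarantee no fixed power rate at all times.

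Let $0<\delta<\frac14$, $\nu_n=n-\frac12-\delta$ and $T=\underline T=2\pi$. By Kadec's theorem (see Young, 1980), the $z_n$ form a Riesz basis of $L^2(0,2\pi)$. The function
$$\frac{ix\,e^{-i\pi x}}{(x^2-\nu_1^2)\,\Gamma(\nu_1+x)\,\Gamma(\nu_1-x)}$$
has modulus $(\pi^{-1}+o(1))\,x^{2\delta-1}|\sin\pi(x-\nu_1)|$ as $x\to+\infty$. By the Paley–Wiener theorem it equals $\hat u$ for a real $u\in L^2(0,2\pi)$. Only the moments $c_{\pm1}$ of $u$ are nonzero, and $u=u_T$ for these data.

Suppose that $\omega(T)-\omega_N(T)=O(N^{-a})$ with $a>1-4\delta$. Choose $s$ with $1-4\delta<2s<\min(a,1)$. Then (4) gives $\sum|n|^{2s}|\eta_n|^2<\infty$, and interpolation gives $u\in H^s(0,2\pi)$. Since $s<\frac12$, the extension of $u$ by zero lies in $H^s(\mathbb R)$. This contradicts the decay of $\hat u$.

## 5. Regularity of the optimal controls

Assume (S), and let $D=\operatorname{diag}(e^{2\pi i\theta_r})$. Call $Y\in L^2_{\rm loc}(\mathbb R;\mathbb C^m)$ *quasi–periodic* if $Y(t+2\pi)=DY(t)$. The $r$-th component of $Y$ then has a Fourier series with frequencies in $\theta_r+\mathbb Z$. This identifies the quasi–periodic functions with $\ell^2(\Lambda)$.

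The scalar series with the same coefficients is $a_0^*Y$, and $a_0^*Y(t+2\pi j)=a_j^*Y(t)$. Hence
$$\|a_0^*Y\|^2_{(0,T)}=\int_0^{2\pi}Y^*W_TY\,dt=:\|Y\|_T^2,\qquad W_T(t)=\sum_{j:\ 0<t+2\pi j<T}a_ja_j^* .\tag{7}$$
The integrand has period $2\pi$. Between consecutive points of $\Sigma_T=\{0,T\}+2\pi\mathbb Z$, the matrix $W_T$ is constant and unitarily equivalent to some $M_k$ with $k\ge m$. So $C^{-1}\le W_T\le C$.

For regular $T$ we have $W_T(0+)=W_T(0-)+a_0a_0^*$ and $W_T(T-)=W_T(T+)+a_0a_0^*$. Taking determinants, we find
$$a_0^*W_T(0-)^{-1}a_0=a_0^*W_T(T+)^{-1}a_0=\Delta(T)-1.\tag{8}$$

Let $Y_T$ be the quasi–periodic function with coefficient $\eta_n(T)$ at $\mu_n$, and with coefficient $0$ at the finitely many other points of $\Lambda$. By $u_T(0)$ and $u_T(T)$ we always mean the limits from inside $(0,T)$.

LEMMA 5.1 (STRINGS) *Assume (S). On bounded intervals, the functions $Y_T$, $y_T$ and $u_T$ are piecewise $H^1$, with jumps only in $\Sigma_T$. Their maximum norms and the $L^2$ norms of their piecewise derivatives are bounded uniformly in $T$. For regular $T$,*
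$$[Y_T](0)=-\kappa^2u_T(0)\,W_T(0-)^{-1}a_0,\qquad[Y_T](T)=\kappa^2u_T(T)\,W_T(T+)^{-1}a_0 .\tag{9}$$

**Proof.** Define
$$L\eta=\sum_n\eta_n(e^{i\nu_nt}-e^{i\mu_nt})=\sum_{j\ge1}\frac{(it)^j}{j!}\sum_n(\nu_n-\mu_n)^j\eta_ne^{i\mu_nt}.$$
Since $\nu_n-\mu_n=O(1/|n|)$, on each bounded interval we have
$$\|L\eta\|_{L^2}\le C\|(\eta_n/n)\|_{\ell^2},\qquad\|L\eta\|_{H^1}\le C\|\eta\|_{\ell^2}.\tag{10}$$
The dual form of the first inequality, the moment equations and (A2) give
$$\sum_{\mu\in\Lambda}(1+\mu^2)\,|\hat u_T(\mu)|^2\le C.\tag{11}$$

The function $F(t)=\sum_ju_T(t+2\pi j)a_j$ is quasi–periodic, and its Fourier coefficients are $\hat u_T(\mu)/2\pi$. By (11), it is bounded in $H^1_{\rm loc}(\mathbb R)$.

By (5) and (10), we have $\kappa^2u_T=a_0^*Y_T+\rho$ on $(0,T)$, where $\rho$ is bounded in $H^1(0,T)$. Extending $\rho$ by zero, we get
$$\kappa^2F(t)=W_T(t)Y_T(t)+\sum_j\rho(t+2\pi j)a_j .$$
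Solving for $Y_T$ proves its regularity. That of $y_T=a_0^*Y_T+L\eta(T)$ and of $u_T$ follows.

Now let $2\pi k<T<2\pi(k+1)$. For $1\le j\le k$, the jump of $\kappa^2u_T$ at $2\pi j$ is $a_j^*[Y_T](0)$. Since $F$ is continuous,
$$0=\kappa^2[F](0)=\kappa^2u_T(0)a_0+W_T(0-)[Y_T](0).$$
In the same way, $0=\kappa^2[F](T)=-\kappa^2u_T(T)a_0+W_T(T+)[Y_T](T)$. □

LEMMA 5.2 (BEAMS) *Assume (B). Then $|\eta_n(T)|\le C/n^2$, so $y_T$ is continuous on $\mathbb R$ and $u_T$ is continuous on $[0,T]$. Moreover,*
$$iT\nu_n\eta_n(T)=\kappa^2\big(u_T(T)e^{-i\nu_nT}-u_T(0)\big)+\varepsilon_n(T),\qquad\sum_n|\varepsilon_n(T)|^2\le C.\tag{12}$$

**Proof.** We have $|\nu_n-\nu_j|\ge C^{-1}|n-j|(|n|+|j|)$. Therefore
$$\delta_n:=\sum_{j\ne n}\frac2{|\nu_n-\nu_j|}\le C\,\frac{\log(1+|n|)}{|n|}.$$
Write the Gram matrix $A=(\langle z_j,z_n\rangle_{(0,T)})_{n,j}$ as $T+R(T)$. Then $R$ has zero diagonal and $|R_{nj}|\le2/|\nu_n-\nu_j|$. Thus $R$ is compact on $\ell^\infty$. On $\ell^2$ it is continuous in $T$ in the Hilbert–Schmidt norm, and hence negligible.

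Let $\mathcal X\subset\ell^1$ be the Banach space of all $\eta$ for which $\zeta=(i\nu_n\eta_n)$ is bounded. For $\eta\in\mathcal X$ and $y=\sum\eta_nz_n$, the identity $i(\nu_j-\nu_n)A_{nj}=e^{i(\nu_j-\nu_n)T}-1$ gives
$$i\nu_n(A\eta)_n=T\zeta_n+(R\zeta)_n-y(T)e^{-i\nu_nT}+y(0).\tag{13}$$
So $A-T$ is compact on $\mathcal X$. Since $A$ is injective on $\ell^2$, it is invertible on $\mathcal X$.

By (5), we have $(A\eta(T))_n=\kappa^2c_n-\langle r_T,z_n\rangle_{(0,T)}$. Integration by parts gives
$$i\nu_n(A\eta(T))_n=r_T(T)e^{-i\nu_nT}-r_T(0)+i\kappa^2\nu_nc_n-\langle r_T',z_n\rangle_{(0,T)}.\tag{14}$$
The last two terms are bounded in $\ell^2$. Hence $A\eta(T)\in\mathcal X$, and so $\eta(T)\in\mathcal X$.

From (13) and (14) we obtain
$$\underline T|\zeta_n|\le C+\delta_n\|\zeta\|_\infty+2\sum_j|\zeta_j/\nu_j| .$$
Choose $n_0$ so that $\sup_{|n|>n_0}\delta_n+2\sum_{|j|>n_0}|\nu_j|^{-1}\le\underline T/2$. The $\zeta_n$ with $|n|\le n_0$ are uniformly bounded by Lemma 3.1. It follows that $\|\zeta\|_\infty\le C$.

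Thus $|(R\zeta)_n|\le C\delta_n$, which is square summable. Comparing (13) with (14) and using (5), we obtain (12). □

LEMMA 5.3 (DERIVATIVE OF THE VALUE FUNCTION) *Assume (S) or (B). The values $u_T(0)$ and $u_T(T)$ are continuous on the set of regular times. At each regular $T\in(\underline T,\overline T)$,*
$$\omega'(T)=h(T)^2-\kappa^2\Delta(T)\,u_T(T)^2,\qquad h(T)=b(T)+\int_0^TK(T-s)u_T(s)\,ds.\tag{15}$$

**Proof.** Let $T$ vary in a compact set of regular times. By Lemmas 5.1 and 5.2 there is $\delta>0$ such that the following functions have a common modulus of continuity: $u_T$ on $(0,\delta)$, $u_T$ on $(T-\delta,T)$, and $y_T$ on $(T,T+\delta)$. So the end values of $u_T$ are uniform limits of averages over short intervals. These averages are continuous in $T$ by Lemma 3.1.

By (3), we have $(Z\xi(T))(T-)=\kappa^2u_T(T)-\kappa h(T)$. The jump of $Z\xi(T)$ at $T$ is $\kappa^2(\Delta(T)-1)u_T(T)$. This follows from (8) and (9) under (S), and from continuity under (B). Hence
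$$(Z\xi(T))(T+)=\kappa^2\Delta(T)u_T(T)-\kappa h(T).$$

For $T_1<T_2$, extend $u_i=u_{T_i}$ by zero and put $v_i=Su_i-b$. The difference $u_2-u_1$ is orthogonal to the range of $Z$. Testing it with $Z\xi(T_2)$ and with $Z\xi(T_1)$, and using (3), we get
$$\langle v_2-v_1,v_2\rangle_{(0,T_2)}=0,\qquad\langle v_2-v_1,v_1\rangle_{(0,T_1)}+\langle u_2,Z\xi(T_1)\rangle_{(T_1,T_2)}=0 .$$
The sum of these equations is
$$\omega(T_2)-\omega(T_1)=\int_{T_1}^{T_2}\big(v_1v_2-u_2\,Z\xi(T_1)\big)\,dt .$$

Let $T_1,T_2\to T$, and write $u=u_T(T)$, $h=h(T)$, $\Delta=\Delta(T)$. The integrand tends uniformly to
$$-h(\kappa u-h)-u(\kappa^2\Delta u-\kappa h)=h^2-\kappa^2\Delta u^2 .\qquad\square$$

## 6. Approximation of a jump

For strings, the function $Y_T$ and the weight $W_T$ jump at the same points. We solve the corresponding model problem on the line by the classical method for scalar Riemann–Hilbert problems (see Muskhelishvili, 1953). The same imaginary exponent is familiar from Toeplitz determinants whose symbols have jumps (see Deift, Its and Krasovsky, 2013).

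LEMMA 6.1 *Let $\Delta>1$. Let $w=1$ on one of the half–lines $t<0$, $t>0$, and $w=\Delta$ on the other. Then*
$$\min\Big\{\int w|e|^2dt:\ e\in L^2(\mathbb R),\ \hat e(x)=\frac1{ix}\ \text{ for }|x|>1\Big\}=\frac{\Delta\log\Delta}{\pi(\Delta-1)}.$$

**Proof.** Replacing $e(t)$ by $-e(-t)$ if necessary, we may assume that $w=\Delta$ for $t>0$. Put $a=(\log\Delta)/2\pi$ and
$$\Psi(z)=\Big(\frac{1+z}{1-z}\Big)^{ia},$$
with the principal branch. This function is bounded and holomorphic outside the two real rays $|x|\ge1$. It satisfies $\Psi(0)=1$ and $\Psi'(0)=2ia$. On the rays, $\Psi(x-i0)=\Delta\Psi(x+i0)$.

The function $(\Psi(z)-1)/z$ belongs to the Hardy space of both half–planes. So the formulas
$$\hat e_+(x)=\frac{\Psi(x-i0)-1}{(\Delta-1)\,ix},\qquad\hat e_-(x)=\frac{\Delta\,(1-\Psi(x+i0))}{(\Delta-1)\,ix}$$
define functions $e_\pm\in L^2(\mathbb R)$ supported in $\pm t\ge0$. Their sum $e$ satisfies the constraint, and
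$$\widehat{we}(x)=\frac{\Delta}{\Delta-1}\cdot\frac{\Psi(x-i0)-\Psi(x+i0)}{ix}.$$
This vanishes on $(-1,1)$, so $e$ is optimal. By Parseval's identity and Cauchy's formula for $\Psi'(0)$,
$$\int w|e|^2dt=\frac{\Delta}{2\pi(\Delta-1)}\int_{|x|>1}\frac{\Psi(x-i0)-\Psi(x+i0)}{x^2}\,dx=\frac{\Delta}{2\pi(\Delta-1)}\big(-2\pi i\,\Psi'(0)\big).$$
The last factor equals $4\pi a=2\log\Delta$. □

LEMMA 6.2 *Let $W_0$ be a positive definite $m\times m$ matrix, and put $\Delta=1+a_0^*W_0^{-1}a_0$. Let $W=W_0$ on one side of a point $t_0$, and $W=W_0+a_0a_0^*$ on the other.*

*Let $X:\mathbb R\to\mathbb C^m$ be of class $H^1$ on both sides, with piecewise derivative $X'$ and jump $[X](t_0)=sW_0^{-1}a_0$. Let $\operatorname{dist}_\nu(X)$ be the distance, in the norm $(\int X^*WX\,dt)^{1/2}$, from $X$ to the $L^2$ functions with spectrum in $[-\nu,\nu]$. Then*
$$\operatorname{dist}_\nu(X)=|s|\Big(\frac{\Delta\log\Delta}{\pi\nu}\Big)^{1/2}+O\big(\|X'\|_{L^2}/\nu\big).$$

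**Proof.** Take $t_0=0$. The seminorm $\operatorname{dist}_\nu$ depends only on the values of
$$\hat X(x)=\frac{[X](0)+\widehat{X'}(x)}{ix}$$
for $|x|>\nu$. Omitting $\widehat{X'}$ changes it by $O(\|X'\|_{L^2}/\nu)$.

Now multiply all functions by $W_0^{1/2}$. Choose orthonormal coordinates whose first axis contains $W_0^{-1/2}a_0$, a vector of squared length $\Delta-1$. The problem splits into scalar problems, and only the first is nontrivial. It has the weights $1$ and $\Delta$, and its jump has squared modulus $|s|^2(\Delta-1)$. Rescale $t$ by $\nu$ and apply Lemma 6.1. □

## 7. Rates of convergence of the value functions

THEOREM 7.1 (STRINGS) *Assume (S). Then $0\le\omega-\omega_N\le C/\nu_N$ on $[\underline T,\overline T]$. Uniformly on compact sets of regular times,*
$$\lim_{N\to\infty}\nu_N\big(\omega(T)-\omega_N(T)\big)=E_S(T):=\frac{\kappa^2}{\pi}\,\Delta(T)\log\Delta(T)\,\big(u_T(0)^2+u_T(T)^2\big).\tag{16}$$

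**Proof.** By Lemma 5.1, the variation of $Y_T$ over a period is uniformly bounded. So $|\eta_n(T)|\le C/|n|$, and the first assertion follows from (4).

*Reduction.* Enlarge $\mathcal H$ and $\mathcal H_N$ by one coordinate for each $\mu\in\Lambda$ with $|\mu|<\mu_1$. The new space is $\mathbb C^l\oplus\ell^2(\Lambda)$. Let $B_1(T)$ be $B(T)$, extended by the identity on the new coordinates. Let $B_0(T)$ be the identity on $\mathbb C^l$ and, on $\ell^2(\Lambda)$, the operator of the form $\kappa^{-2}\|Y\|_T^2$.

The operators $(S^*)^{-1}-\kappa^{-1}$ and $L$ are compact. The remaining differences between $B_1$ and $B_0$ have finite rank. Hence $B_1-B_0$ is negligible, and Lemma 3.3 gives
$$\omega(T)-\omega_N(T)=(\kappa^{-2}+o(1))\min_{P\in\mathcal P_\nu}\|Y_T-P\|_T^2 .\tag{17}$$
Here $\nu=\mu_N$, and $\mathcal P_\nu$ consists of the quasi–periodic functions with frequencies in $[-\nu,\nu]$.

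*Localization.* Let the distance of $T$ from $2\pi\mathbb Z$ exceed $4\delta$. Choose $\phi_0,\psi_0\in C_c^\infty(-2\delta,2\delta)$ with values in $[0,1]$, such that $\phi_0=1$ near $0$ and $\psi_0\phi_0=\phi_0$. Let $\phi_1,\psi_1$ be their translates by $T$.

The supports of $\psi_0$ and $\psi_1$ are disjoint modulo $2\pi$. On each of them, $W_T$ agrees with a weight as in Lemma 6.2. By (8), (9) and that lemma,
$$\operatorname{dist}_\nu(\phi_iY_T)=\kappa^2|u_T(t_i)|\Big(\frac{\Delta(T)\log\Delta(T)}{\pi\nu}\Big)^{1/2}+O(1/\nu),\qquad t_0=0,\quad t_1=T.\tag{18}$$
Fix $\varepsilon\in(0,1)$. The error terms below may depend on $\varepsilon$ and $\delta$, but not on $T$.

*Lower bound.* Let $P$ be optimal in (17). The moduli of its coefficients have sum $O(\sqrt\nu)$, and $\hat\phi_i$ decreases rapidly. Hence the $L^2$ norm of $\widehat{\phi_iP}$ on $|x|>(1+\varepsilon)\nu$ is $O(1/\nu)$.

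The weighted norm of $\phi_i(Y_T-P)$ is therefore at least $\operatorname{dist}_{(1+\varepsilon)\nu}(\phi_iY_T)-O(1/\nu)$. The squares of these two norms add up to at most $\|Y_T-P\|^2_T$. By (18),
$$\nu\|Y_T-P\|_T^2\ge\frac{\kappa^2E_S(T)}{1+\varepsilon}-o(1).$$

*Upper bound.* Let $X_i$ be the best approximation to $\phi_iY_T$ with spectrum in $|x|\le(1-\varepsilon)\nu$. Identify the compactly supported functions $\phi_iY_T$ and $\psi_iX_i$ with their quasi–periodic extensions, and put
$$X=(Y_T-\phi_0Y_T-\phi_1Y_T)+\psi_0X_0+\psi_1X_1 .$$
The term in parentheses is bounded in $H^1_{\rm loc}$. Also $\|\hat X_i\|_{L^1}=O(\sqrt\nu)$, and $\hat\psi_i$ decreases rapidly. Hence $X$ differs from its Fourier partial sum $P\in\mathcal P_\nu$ by $O(1/\nu)$ in norm.

Since $Y_T-X=\sum_i\psi_i(\phi_iY_T-X_i)$, formula (18) gives
$$\nu\|Y_T-P\|_T^2\le\frac{\kappa^2E_S(T)}{1-\varepsilon}+o(1).$$
Let $\varepsilon\to0$, and use (17) and $\mu_N/\nu_N\to1$. □

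REMARK 7.1 The multiples of $2\pi$ have to be excluded. For the standard problem with $\nu_n=n-\frac12$ and $T=2\pi k$, the $z_n$ are orthogonal. The error is then $T^{-1}\sum_{|n|>N}|c_n|^2=o(N^{-2})$, even if $u_T(0)\ne0$. We do not determine the leading term at these times for general strings.

Now assume (B), and define
$$\gamma(T)=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\cos\nu_nT .$$
If $T/\pi$ is irrational, the limit is $0$ by the equidistribution theorem of Weyl (1916).

Let $T=\pi p/q$ in lowest terms. The shift $n\mapsto n+q$ multiplies $e^{i(n+\theta)^2T}$ by $e^{i\pi p(q+2\theta)}$. So $\gamma(T)=0$ unless $p(q+2\theta)$ is an even integer. In that case
$$\gamma(T)=\operatorname{Re}\ \frac{e^{i\sigma T}}q\sum_{n=1}^qe^{i\pi p(n+\theta)^2/q},$$
which is the real part of a normalized Gauss sum of modulus $q^{-1/2}$.

THEOREM 7.2 (BEAMS) *Assume (B). Then $0\le\omega-\omega_N\le C/N^3$ on $[\underline T,\overline T]$. If $T$ and $T_N$ lie in this interval and $T_N-T=o(N^{-2})$, then*
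$$\lim_{N\to\infty}N^3(\omega-\omega_N)(T_N)=E_B(T):=\frac{2\kappa^2}{3T}\big(u_T(0)^2+u_T(T)^2-2\gamma(T)u_T(0)u_T(T)\big).\tag{19}$$

**Proof.** The bound follows from (4) and Lemma 5.2.

We saw in the proof of that lemma that $R(T)$ is negligible. Hence so is $B(T)-\kappa^{-2}T$. Lemma 3.3 and (12) give, uniformly in $T$,
$$\omega(T)-\omega_N(T)=\frac{T+o(1)}{\kappa^2}\sum_{|n|>N}|\eta_n(T)|^2=\frac{2\kappa^2}T\sum_{n>N}\frac{|u_T(T)e^{-i\nu_nT}-u_T(0)|^2}{\nu_n^2}+o(N^{-3}).$$

Summation by parts shows that
$$N^3\sum_{n>N}\nu_n^{-2}\to\frac13,\qquad N^3\sum_{n>N}\nu_n^{-2}\cos\nu_nT\to\frac{\gamma(T)}3 .$$
Replacing $T$ by $T_N$ changes the second expression by at most $N^3|T_N-T|\sum_{n>N}\nu_n^{-1}=o(1)$. The end values are continuous by Lemma 5.3, and (19) follows. □

## 8. Rates of convergence of the minimal times

Let $T^*$ be the first $T\in[\underline T,\overline T]$ with $\omega(T)\le0$, and define $T_N^*$ in the same way with $\omega_N$. At regular times, the derivative in the next theorem exists and is given by (15).

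THEOREM 8.1 (MINIMAL TIMES) *Suppose that $\underline T<T^*<\overline T$, and that $\omega'(T^*)$ exists and is not zero.*

(a) *If (S) holds and $T^*$ is regular, then $\nu_N(T^*-T_N^*)\to E_S(T^*)/|\omega'(T^*)|$.*

(b) *If (B) holds, then $N^3(T^*-T_N^*)\to E_B(T^*)/|\omega'(T^*)|$.*

(c) *For the standard problem with arbitrary frequencies, $T^*-T_N^*=O(1/\nu_N)$.*

**Proof.** The vectors $\eta(T)$ form a compact set, so $\omega_N\to\omega$ uniformly by (4). We have $\omega>0$ on $[\underline T,T^*)$ and $\omega_N\le\omega$. Therefore $T_N^*\to T^*$ from below, and $\omega_N(T_N^*)=0=\omega(T^*)$ for large $N$.

With $\epsilon_N=T^*-T_N^*$ it follows that
$$\big(|\omega'(T^*)|+o(1)\big)\,\epsilon_N=\omega(T_N^*)-\omega_N(T_N^*).$$
Theorem 7.1 and the continuity of $E_S$ give (a). Under (B) we first get $\epsilon_N=O(N^{-3})$, and then (19) gives (b).

In case (c), we use (6) and the differentiability at $T^*$. They bound the right side by $C/\nu_N+o(\epsilon_N)$, which proves (c). □

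REMARK 8.1 For the standard problem, (15) reads $\omega'(T)=-\Delta(T)u_T(T)^2$. With $u=u_{T^*}$, the limit in (a) becomes
$$\frac{\log\Delta(T^*)}\pi\left(1+\frac{u(0)^2}{u(T^*)^2}\right).$$
It is thus at least $\pi^{-1}\log\Delta(T^*)$, however smooth the data are.

The theorem also justifies extrapolation. In case (a) we have $2T_{2N}^*-T_N^*=T^*+o(N^{-1})$. In case (b) we have $(8T^*_{2N}-T_N^*)/7=T^*+o(N^{-3})$.

## 9. The critical time

In this section we assume that
$$l=0,\qquad\nu_n=n-\tfrac12+O(1/n),\qquad\underline T=2\pi.\tag{20}$$
Then (S) holds with $m=1$. By (10), the map $Z:\ell^2\to L^2(0,2\pi)$ is a compact perturbation of an isomorphism. It is injective by (A1), and hence invertible.

So the moment problem on $(0,2\pi)$ has exactly one solution $f=u_{2\pi}$, and $f\in H^1(0,2\pi)$ by (11). If $f(2\pi)\ne0$, there is no solution for $T<2\pi$, because its extension by zero would equal $f$. If in addition $\omega(2\pi)<0$, the true minimal time is $2\pi$.

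Problem $P_N(T)$, on the other hand, is solvable for every $T>0$. The true minimal time of the discretized problem is therefore
$$\tau_N=\inf\{T\in(0,\overline T]:\ \omega_N(T)\le0\}.$$

Let $\mathcal K_x$ be the operator on $L^2(0,x)$ with kernel $k(t-s)$, where $k(t)=\sin t/(\pi t)$. It satisfies $0\le\mathcal K_x$ and $\|\mathcal K_x\|<1$. We use two known results. The first is due to Fuchs (1964):
$$1-\|\mathcal K_x\|\sim\sqrt{8\pi x}\,e^{-x}\qquad(x\to\infty).\tag{21}$$

For the second, let $D_\pm(a)$ be the Fredholm determinant of the identity minus the operator on $L^2(0,a)$ with kernel $k(t-s)\pm k(t+s)$. As $a\to\infty$,
$$\log D_\pm(a)=-\frac{a^2}4\mp\frac a2-\frac{\log a}8+\frac{\log2}{24}\pm\frac{\log2}4+\frac32\zeta'(-1)+o(1).\tag{22}$$
This was found by Dyson (1976) and proved by Ehrhardt (2007). The next lemma follows from it by standard resolvent identities.

LEMMA 9.1 *The function $\Phi(x)=\langle(1-\mathcal K_x)^{-1}1,1\rangle_{(0,x)}$ satisfies $\Phi(x)\sim e^x/2$ as $x\to\infty$.*

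**Proof.** Let $\phi_x=(1-\mathcal K_x)^{-1}1$, and let $R_x(t,s)$ be the kernel of $\mathcal K_x(1-\mathcal K_x)^{-1}$. By symmetry, $\phi_x(0)=\phi_x(x)=:q(x)$.

Differentiating the integral equation for $\phi_x$ gives $\partial_x\phi_x(t)=R_x(t,x)q(x)$. Hence
$$q'(x)=R_x(0,x)q(x),\qquad\Phi'(x)=q(x)\Big(1+\int_0^xR_x(t,x)\,dt\Big)=q(x)^2 .$$

The numbers $D_\pm(x/2)$ are the determinants of $1-\mathcal K_x$ on the functions that are even and odd about $x/2$. Therefore
$$\frac d{dx}\log D_\pm(x/2)=-\tfrac12\big(R_x(x,x)\pm R_x(0,x)\big).$$
Since $q(0)=D_\pm(0)=1$, we get $q(x)=D_-(x/2)/D_+(x/2)$. By (22), $\Phi'(x)\sim e^x/2$, and integration completes the proof. □

Let $\Pi_N$ be the orthogonal projection of $L^2(0,2\pi)$ onto $Z\mathcal H_N$. To shorten the control, we have to cancel $f$ near $2\pi$ by a function that the retained moments do not see. The next lemma gives the cost of doing so.

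LEMMA 9.2 *Fix $s\in\mathbb R$. Put $x=\log N+s$ and $I=(2\pi-x/N,2\pi)$. Then*
$$m_N(s):=\min\{\|g\|^2_{(0,2\pi)}:\ \Pi_Ng=0,\ g=-f\text{ on }I\}\ \longrightarrow\ \tfrac12e^sf(2\pi)^2 .$$

**Proof.** Let $\Pi_N^0$ be the corresponding projection for the frequencies $\pm(n-\frac12)$. The Fourier coefficients of a function in $H^1(0,2\pi)$ are $O(1/n)$. For $\eta\in\mathcal H_N$, we therefore get from (10) and (A1)
$$\|(1-\Pi_N^0)Z\eta\|=\|(1-\Pi_N^0)L\eta\|\le CN^{-1/2}\|Z\eta\|.$$
Both projections have the same finite rank, so
$$\|\Pi_N-\Pi_N^0\|=\|(1-\Pi_N^0)\Pi_N\|\le CN^{-1/2}.\tag{23}$$

The projection $\Pi_N^0$ has the difference kernel
$$\frac{\sin Nt}{2\pi\sin(t/2)}=Nk(Nt)+O(|t|)\qquad(|t|\le1).$$
Let $\mathcal K$ be the operator on $L^2(I)$ with difference kernel $Nk(Nt)$. It is unitarily equivalent to $\mathcal K_x$. For $\psi\in L^2(I)$ we have
$$\|(1-\Pi_N^0)\psi\|^2=\langle(1-\mathcal K)\psi,\psi\rangle+O(|I|^2)\|\psi\|^2 .$$

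By (21), $1-\mathcal K\ge C^{-1}\sqrt{\log N}/N$, where $C$ may depend on $s$. This lower bound is of larger order than $|I|^2$, and also than the square of the bound in (23). Hence
$$\|(1-\Pi_N)\psi\|^2=(1+o(1))\,\langle(1-\mathcal K)\psi,\psi\rangle$$
uniformly in $\psi\in L^2(I)$.

Let $V$ be the restriction of $1-\Pi_N$ to $L^2(I)$. For $g$ in the kernel of $\Pi_N$, the constraint on $I$ reads $V^*g=-f|_I$. Thus
$$m_N(s)=\langle(V^*V)^{-1}f,f\rangle_I=(1+o(1))\,\|(1-\mathcal K)^{-1/2}f\|_I^2 .$$

Since $f\in H^1$, we have $\|f-f(2\pi)\|_I\le C|I|$. So $(1-\mathcal K)^{-1/2}(f-f(2\pi))$ tends to zero in norm. Finally, Lemma 9.1 gives
$$\|(1-\mathcal K)^{-1/2}1\|_I^2=\Phi(x)/N\to e^s/2 .\qquad\square$$

THEOREM 9.1 (CRITICAL TIME) *Assume (20), $\omega(2\pi)<0$ and $f(2\pi)\ne0$. Then*
$$\tau_N=2\pi-\frac{\log N+s_0+o(1)}N,\qquad s_0=\log\frac{2\,|\omega(2\pi)|}{\kappa^2f(2\pi)^2}.$$

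**Proof.** Put $t_N(s)=2\pi-(\log N+s)/N$. For $T<2\pi$, extend the feasible controls of $P_N(T)$ by zero. They are then exactly the functions $f+g$ with $\Pi_Ng=0$ and $g=-f$ on $(T,2\pi)$.

The operator $S-\kappa$ is compact, and $\Pi_N\to1$ strongly. Hence, uniformly for bounded $g$ with $\Pi_Ng=0$,
$$\|S(f+g)-b\|^2_{(0,2\pi)}-\beta^2=\omega(2\pi)+\kappa^2\|g\|^2+o(1).\tag{24}$$
Lemma 9.2 can be written as $\kappa^2m_N(s)\to e^{s-s_0}|\omega(2\pi)|$.

Let $s<s_0$, and take the minimizer $g$ from Lemma 9.2. Then (24) is negative for large $N$. Thus $\omega_N(t_N(s))<0$, and $\tau_N\le t_N(s)$.

Now let $s>s_0$. Suppose that for infinitely many $N$ there is $T_N\le t_N(s)$ with $\omega_N(T_N)\le0$. The corresponding optimal controls $u=f+g$ are bounded in $L^2$ and vanish on $(T_N,2\pi)$. By (1), $|Su-b|\le C$ on that interval. So (24) yields
$$\kappa^2\|g\|^2\le|\omega(2\pi)|+C(2\pi-T_N)+o(1).\tag{25}$$

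If a subsequence of the $T_N$ stayed away from $2\pi$, then along it $\|g\|^2\ge m_N(s')$ would hold eventually, for every fixed $s'$. For large $s'$ this contradicts (25). Hence $T_N\to2\pi$.

But then (25) and $\|g\|^2\ge m_N(s)$ give $e^{s-s_0}\le1$, which is false. Therefore $\tau_N\ge t_N(s)$ for large $N$, and the assertion follows. □
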